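# A Max-Flow Min-Cut Theorem for Distributed Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many communication rounds a set of agents needs to apply a graph convolution to distributed data. The result holds for every data graph, every assignment of its nodes to agents, and every connected undirected network with limited link capacities, provided that the layer width is at least the number of links. The two graphs need not match. The optimal time is governed by a cut condition: between any two groups of agents, the network must be able to deliver as many feature vectors as the rank of the corresponding block of the shift operator. A linear protocol, constructible in polynomial time, nearly attains this bound, and some polynomial condition on the width is necessary. We then characterize the time of an exact gradient step for a graph convolutional network (GCN) of fixed depth. Finally, for Gaussian features, low-rank truncation and scalar rounding match the distortion of any lossy protocol within a factor $1+\eta$, with polylogarithmic slowdown.

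**Index Terms.** Graph convolutional networks, in-network computation, cut-set bounds, tree embeddings.

## I. Introduction

Relational data are often recorded by many agents, such as base stations that each serve part of a road network. Two graphs are then in play. The *data graph* says which records are related, and the *communication graph* says which agents can talk. Each layer of a GCN multiplies its features by a shift operator $D$ of the first graph, using only the links of the second.

Scardapane, Spinelli and Di Lorenzo [1] gave a fully distributed training method for this setting. It needs a direct link between any two agents that share a data edge, and it discards data edges that have no such link. They left open how to recover these edges by multi-hop exchanges, and how to compress the messages.

Both problems are parts of one question: *given the two graphs and the link capacities, how fast can the agents run the GCN, if they may use any protocol?* This is not a routing problem. Relays can combine messages, and the inputs needed by different agents overlap in a way dictated by the entries of $D$.

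### Related works

*Distributed GCNs.* The traffic of GCN training [2] has been reduced or hidden by matrix partitioning [3], by stale features [4], and by sending a minimum vertex cover of the edges between two workers [5]. Graph filters have been designed to implement given linear operators on a network [6]. These works do not compare their schemes with all protocols on a given multi-hop network.

*Network coding and computation.* For throughput, tree packings nearly meet the cut bound for independent computation sessions in undirected networks [7]. For completion time, the closest result is that of Haeupler, Wajc and Zuzic [8], whose *moving cuts* characterize multiple unicasts up to polylogarithmic factors. Characterizations are also known for part-wise aggregation [9], broadcast [10], and several Boolean functions [11]. The linear problems among these correspond to special matrices, such as permutations and disjoint all-ones blocks, and need no width condition. We know of no earlier characterization for arbitrary matrices.

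*Trees and rank structure.* On a tree, a matrix can be applied with messages whose sizes are ranks of off-diagonal blocks [12]. Such rank structures on general graphs are studied in [13]. Räcke [14] reduces any network to trees if delay is ignored. With delay this reduction fails, and one must use *partial* trees that omit some agents [15], [16].

### Contributions of the paper

Our main result, Theorem 5, shows that the rank version of the moving-cut bound is tight up to a polylogarithmic factor, for every matrix on every network, once the layer is wide enough. Theorem 6 applies it to training, with a lower bound that holds for all smooth protocols and not only for backpropagation. Theorem 7 treats lossy protocols.

The main obstacle is that partial trees overlap. A routing scheme can assign each pair of agents to one tree. Doing this to the blocks of a matrix destroys their low-rank structure, while inclusion–exclusion over $O(\log m)$ trees costs a power of the number $m$ of agents. We instead combine the trees by rescaling rows and columns, which cannot increase any rank. The scalings come from the multiplication rule for secret shares [17], or from a well-conditioned analogue of it.

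*Organization of the paper.* Section II fixes the GCN model. Section III presents the protocol and the three theorems. Section IV treats network design, Section V examines the limits of the results, and Section VI concludes. The longer proofs are in the appendices.

*A note on notation.* The letters $i,j$ index data nodes, $k,z$ agents, $h$ tree levels, and $s$ forests. For sets of agents $A,B$, the matrix $X_A$ consists of the rows of $X$ held by $A$. The block $D_{B,A}$ has the rows held by $B$ and the columns held by $A$. Logarithms are in base 2.

## II. Graph Convolutional Networks

Let $D\in\mathbb R^{n\times n}$ be any shift operator, and let $X,Y\in\mathbb R^{n\times q}$ hold the features and targets. We use $K$ layers of width $q$, each a first-order graph filter:

$$H^0=X,\qquad H^l=\phi\big(H^{l-1}W_{l,0}+DH^{l-1}W_{l,1}\big),\quad l=1,\dots,K. \tag{1}$$

The activation $\phi$ is omitted in the last layer. The vector $w$ collects all weights, and the loss is $\mathcal L(w)=\frac12\|H^K-Y\|_F^2$.

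The only non-local operation in (1) is the product of $D$ with a matrix of $q$ columns. For a batch of signals, the number of columns is the width times the batch size. Our results on this product also hold for rectangular matrices, with $n$ the larger dimension. They therefore cover order-$P$ layers through the matrix $[I,D,\dots,D^P]$.

## III. Distributed GCNs over Arbitrary Networks

### A. Problem setup

The communication graph $(\mathcal V,\mathcal E)$ is connected and undirected, with $m\ge2$ agents and $M$ links. In each round, link $e$ carries an integer number $c_e\ge1$ of symbols in each direction. Set

$$\kappa=\max_e c_e/\min_e c_e,\qquad \lambda=\log(m\kappa).$$

For example, if each link carries one feature vector per round, then $c_e=q$ and $\lambda=\log m$.

Each data node belongs to one agent, which holds that row of $X$ and must output that row of $DX$. The *state* $(k,t)$ consists of the inputs of agent $k$ and everything it received in rounds $1,\dots,t$. A protocol specifies each symbol of round $t+1$ as a function of the sender's state at time $t$, and each output as a function of the final state. It is designed offline, with knowledge of both graphs.

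*Assumption A [On the protocols]:* One of the following holds.

- **(A1)** Symbols are real numbers, and all functions are continuous.
- **(A2)** Symbols and matrix entries lie in a finite field with more than $N$ elements, where $N=O(\log m)$ is defined below. The functions are arbitrary.

Let $T^*(D,q)$ be the least number of rounds in which a protocol computes $DX$ for all $X$.

A *potential* with horizon $T$ is a map $\tau:\mathcal V\to\{0,\dots,T+1\}$. It *separates* $(A,B)$ if it equals $0$ on $A$ and $T+1$ on $B$. Its capacity is

$$\operatorname{cap}(\tau)=\sum_{e=\{k,z\}}c_e\big(|\tau(k)-\tau(z)|-1\big)_+ .$$

Thus each link is counted once for each integer strictly between its two values. This is a form of the moving cut of [8].

Let $F_T(A,B)$ be the least capacity of a potential separating $(A,B)$. It is symmetric in $A,B$, and nondecreasing in $A$, $B$ and $T$. By max-flow min-cut in the time-expanded network [18], it is the number of symbols that $A$ can deliver to $B$ in $T$ rounds. Define

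$$T_{\rm cut}(D,q)=\min\big\{T:\ q\operatorname{rank}D_{B,A}\le F_T(A,B)\ \text{ for all disjoint }A,B\subseteq\mathcal V\big\}. \tag{2}$$

The *region* of $\tau$ is the set of states $(k,t)$ with $\tau(k)\le t\le T$. Its *record* is the list of symbols sent from a state $(k,t)$ inside the region to a state $(z,t+1)$ outside it. The record has exactly $\operatorname{cap}(\tau)$ symbols.

**Proposition 1.** (a) Every state outside the region of $\tau$ is a function of the record and of the inputs of the agents with $\tau>0$. This function is a composition of the protocol's functions.

(b) $T^*(D,q)\ge T_{\rm cut}(D,q)$.

*Proof.* Part (a) follows by induction on time. If $(z,t+1)$ is outside the region, so is $(z,t)$. Each newly received symbol is either recorded or sent from a state outside the region.

For (b), let $\tau$ separate $(A,B)$ and fix the inputs outside $A$. Let $X_A$ range over a subspace of dimension $q\operatorname{rank}D_{B,A}$ on which $X_A\mapsto D_{B,A}X_A$ is injective. By (a), the record determines the outputs of $B$, so it is injective on this subspace. The dimension is therefore at most $\operatorname{cap}(\tau)$, by invariance of domain under (A1) and by counting under (A2). ∎

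### B. Distributed inference

Fix $T\ge1$. Let $\epsilon$ be the absolute constant of Lemma 3 below, and $C_0$ that of Appendix A. Put

$$L=\lceil\log(4m(M+1)\kappa)\rceil,\qquad \Delta=\lceil 2C_0TL\log m/\epsilon\rceil .$$

Let $N$ be the least odd integer that is at least $(3/\epsilon)\ln(2m)$. Then $L,N=O(\lambda)$ and $\Delta=O(\lambda^2T)$.

A *forest* consists of a set $U\subseteq\mathcal V$ and partitions of $U$ into *cells* at levels $0,\dots,L$. Each partition refines the previous one, and the last consists of singletons. Cells at different levels count as distinct, and $S^c$ denotes $U\setminus S$. A forest also carries the following data.

- **(F1)** Each cell $S$ has a potential $\tau_S$ that vanishes on $S$. Within a level, the sets $\{\tau_S\le T\}$ are pairwise disjoint. In particular, $\tau_S$ separates $(S,S^c)$.
- **(F2)** Cells at level 0 have $\operatorname{cap}(\tau_S)=0$.
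- **(F3)** Each cell has a *host* among its members. Each cell $S$ at a positive level has a simple path $\pi_S$ of at most $\Delta$ links, from its host to its parent's host.

The *load* of the forest on link $e$ is

$$\operatorname{ld}(e)=\sum_{S:\,e\in\pi_S}\operatorname{cap}(\tau_S).$$

On a single forest we use the standard multiplication scheme for rank-structured matrices [12].

**Lemma 2.** Suppose that $Z_{S^c,S}=0$ for all cells at level 0. Then $Z_{U,U}x_U$ can be computed by one upward and one downward sweep. Each cell $S$ sends $\operatorname{rank}Z_{S^c,S}$ symbols to its parent and receives $\operatorname{rank}Z_{S,S^c}$ symbols from it.

*Proof.* Let $o_S=Z_{S^c,S}x_S$ and $\iota_S=Z_{S,S^c}x_{S^c}$. Each is transmitted by its coordinates in a basis of the column space of the corresponding block. For a cell $P$ with a child $S$,

$$o_P=\sum_{S'\text{ child of }P}o_{S'}|_{P^c},\qquad \iota_S=\iota_P|_S+\sum_{S'\text{ sibling of }S}o_{S'}|_S. \tag{3}$$

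The host of $P$ evaluates the first formula on the way up and the second on the way down. At level 0 we have $\iota_P=0$. Finally, agent $k$ outputs $Z_{k,k}x_k+\iota_{\{k\}}$. ∎

The next lemma combines forests that omit different agents.

**Lemma 3.** There are absolute constants $\epsilon\in(0,1/8]$ and $C_1\ge1$ with the following property. Let $N\ge3$ be odd, and let each agent be absent from at most $2\epsilon N$ of the sets $U_1,\dots,U_N$. Then there are vectors $u_k,v_k\in\mathbb R^N$ of norm at most $C_1$ such that

$$u_k(s)=v_k(s)=0\ \text{ if }k\notin U_s,\qquad \sum_{s=1}^Nu_k(s)v_z(s)=1\ \text{ for all }k,z. \tag{4}$$

Without the norm bound, the same holds over any field with more than $N$ elements.

A *cover* is a list of $N$ forests in which each agent is absent from at most $2\epsilon N$. Its load is the sum of their loads.

**Lemma 4.** For all $T,q\ge1$, one can construct in expected polynomial time $q$ covers whose total load on each link $e$ is at most $24NL\Delta(q+M)c_e$.

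Both lemmas are proved in Appendix A. The covers depend on the network, $T$ and $q$, but not on the data graph.

> **Algorithm 1: Distributed graph convolution**
>
> **Data:** one cover per column, from Lemma 4, with the vectors of Lemma 3.
>
> For all columns $x$ of $X$, and all forests $s$ in the cover of that column, in parallel:
>
> 1. Each agent $z\in U_s$ multiplies its input $x_z$ by $v_z(s)$.
> 2. The forest applies $D_{U_s,U_s}$ to the scaled input by (3). Agent $k\in U_s$ obtains a vector $y_k^{(s)}$.
> 3. Agent $k$ outputs $\sum_{s:\,k\in U_s}u_k(s)y_k^{(s)}$.

### C. Distributed training

Suppose that all agents hold the same weights. The forward pass takes $K$ products with $D$, and backpropagation takes $K-1$ products with $D^\top$.

Let $E^l$ be the derivative of the loss with respect to the pre-activation of layer $l$. The two gradients of this layer are $(H^{l-1})^\top E^l$ and $(DH^{l-1})^\top E^l$. Each is a sum over agents of a locally known $q\times q$ matrix. Giving this sum to all agents is a product, on $q^2$ columns, with the $m\times m$ all-ones matrix $J$.

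Thus Algorithm 1 performs all three communication phases of [1]. Every agent obtains the exact gradient, so the iterates are those of centralized gradient descent on the full data graph.

### D. Optimality analysis

**Theorem 5.** Under Assumption A, the following hold for every network, matrix $D$, assignment of nodes to agents, and $q\ge1$.

**(a) [Characterization]**

$$T_{\rm cut}(D,q)\ \le\ T^*(D,q)\ \le\ O(\lambda^5)\Big(1+\frac Mq\Big)\,T_{\rm cut}(D,q).$$

**(b) [Construction]** Algorithm 1 attains the upper bound. Its coefficients and schedule can be found with an expected polynomial number of arithmetic operations.

*Proof.* See Appendix B. ∎

The implied constant is absolute, so the factor does not depend on the data graph or its size. For $q\ge M$, it suffices to test each pair $(A,B)$ as though it had the whole network to itself.

For training we add the following conditions.

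*Assumption B [On the GCN]:*

- **(B1)** $\phi$ is smooth, $\phi(0)=0$, and $\phi'(0)\neq0$.
- **(B2)** $q\ge M$, and every agent holds at least $q$ data nodes.

Let $T_{\rm grad}(w)$ be the least number of rounds in which a real protocol with $C^2$ functions gives $\nabla\mathcal L(w)$ to every agent, for all data $(X,Y)$. The protocol may be tailored to $w$ and need not compute any hidden layer.

**Theorem 6.** Let Assumption B hold, and put $\Theta=T_{\rm cut}(D,q)+T_{\rm cut}(J,q^2)$.

**(a) [Achievability]** For every $w$, the method of Section III-C takes $O(K\lambda^5)\,\Theta$ rounds.

**(b) [Converse]** For almost every $w$, we have $T_{\rm grad}(w)\ge\Theta/3$.

The same holds for the single-weight layers $\phi((D+\sigma I)HW_l)$, as in [1], [2], for all but finitely many self-loop weights $\sigma$.

*Proof.* See Appendix C. ∎

### E. Extension to lossy protocols

Exact ranks are sensitive to perturbations, and practical schemes sample or quantize. We therefore consider *bit protocols*: symbols are bits, functions are arbitrary measurable maps, and the agents share a random seed. Let $X$ have independent standard Gaussian entries. The *distortion* of an output $\hat Y$ is

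$$q^{-1}\,\mathbb E\|\hat Y-DX\|_F^2 .$$

Given a matrix $Z$, a horizon $T$ and $\theta\in(0,1/2]$, we define the *truncated protocol* as follows. In each forest, let

$$r_S=\lfloor 2\operatorname{cap}(\tau_S)/(\theta q)\rfloor .$$

Let $P_S$ project on the top $r_S$ left singular vectors of $Z_{S,S^c}$. Let $Q_S$ project on the top $r_S$ right singular vectors of $Z_{S^c,S}$.

Starting from $Z_{U,U}$, visit the levels in the order $0,\dots,L$. At each level, first multiply every block $(S,S^c)$ on the left by $P_S$, and then every block $(S^c,S)$ on the right by $Q_S$. Call the result $\tilde Z$. Run Algorithm 1 with $\tilde Z$ in step 2, clipping the inputs and rounding each transmitted scalar to fixed precision.

**Theorem 7.** Let $q\ge M$, $\|D\|_F=1$ and $\delta,\eta\in(0,1)$, and put $b=\log(2n\lambda/(\eta\delta))$. Suppose that some bit protocol has distortion at most $\delta$ in $T\ge1$ rounds.

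**(a) [Universality]** For suitable $Z$ and $\theta$, the truncated protocol has distortion at most $(1+\eta)\delta$ and takes $O(\eta^{-1}b\lambda^7)\,T$ rounds.

**(b) [Explicit version]** For $Z=D$ and $\theta=1/2$, it has distortion $O(\lambda^2)\,\delta$ and takes $O(b\lambda^5)\,T$ rounds.

*Proof.* See Appendix D. ∎

## IV. When Does a Network Match a Data Graph?

In [1], a network matches a data graph if it links every two agents that share a data edge. Condition (2) replaces this requirement, and it simplifies for long streams of signals. Let $c(S)$ be the total capacity of the links leaving $S$, and define

$$\Phi=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\operatorname{rank}D_{\mathcal V\setminus S,S}}{c(S)}.$$

Then

$$q\Phi\le T_{\rm cut}(D,q)\le\lceil q\Phi\rceil+m. \tag{5}$$

The first inequality uses potentials with values in $\{0,T+1\}$. For the second, a potential omits at least $T-m$ of the values $1,\dots,T$. Each omitted value contributes the capacity of a full cut separating $A$ from $B$.

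Let $\rho=\lim_{q\to\infty}T^*(D,q)/q$ be the optimal time per column. The limit exists by subadditivity.

**Proposition 8.** (a) On every network, $\Phi\le\rho\le O(\log m)\Phi$. On a tree, $\rho=\Phi$.

(b) Let a unit of capacity between $k$ and $z$ cost $\gamma(k,z)$, where $\gamma$ is a metric. If some network of cost $\Gamma$ has $\rho\le1$, then so does a tree of cost $O(\log m)\Gamma$.

*Proof.* (a) The lower bound follows from (5). Räcke [14] gives a distribution on rooted trees with leaf set $\mathcal V$, whose nodes are hosted by agents and whose edges are realized by paths. If the edge above each leaf set $S$ carries $c(S)$ units, the expected load on link $e$ is $O(\log m)c_e$.

Divide the columns among these trees in proportion to their probabilities and use (3). Each tree edge carries at most $\Phi c(S)$ symbols per column in each direction. The number of sequential hops does not depend on $q$, so pipelining batches of $\lceil\sqrt q\rceil$ columns takes $O(\log m)\Phi q+o(q)$ rounds. If the network is a tree, using that tree gives $\Phi q+o(q)$.

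(b) There is a random weighted tree on $\mathcal V$ whose distances $d$ satisfy $d\ge\gamma$ and $\mathbb E\,d\le O(\log m)\gamma$ [19], [20]. Give the tree edge that cuts off $S$ the capacity

$$\max\{1,\ \operatorname{rank}D_{\mathcal V\setminus S,S},\ \operatorname{rank}D_{S,\mathcal V\setminus S}\}.$$

By (a), the tree has $\rho\le1$, and this capacity is at most $c(S)$ in the given network. The tree therefore costs at most $\sum_{e=\{k,z\}}c_e\,d(k,z)$, whose expectation is $O(\log m)\Gamma$. ∎

## V. Examples and Limits

### A. Comparison with forwarding

Place sensors along a road at positions $p_1<\dots<p_n$, and let $D_{ij}=\exp(-|p_i-p_j|)$. Let an even number $m$ of agents serve equal consecutive groups of sensors. The method of [1] requires the complete communication graph.

On a line network, forwarding its messages sends $nm/4$ symbols per column across the middle link in each direction. A minimum vertex cover of that cut still has size $n/2$. However, the blocks across each link have rank one, so (3) sends one symbol per column in each direction.

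### B. Static cuts and distances do not suffice

The network in [8, Fig. 2] has diameter $O(\log m)$ and order $\sqrt m$ unicast sessions joined by disjoint paths. Take a data graph with one directed edge per session, and set $c_e=q$. Then $q\Phi\le1$, but moving cuts force $\sqrt m/\operatorname{polylog}m$ rounds. The time dependence in (2) is therefore essential.

### C. The factor cannot be constant

Cao [21, Thm. 2.1] constructs unit-capacity unicast instances with cut bound 1, on which every zero-error code over a finite alphabet has rate $O(1/\sqrt{\log m})$. The links there are half-duplex, which changes rates by at most a factor 2. By (5), these instances have $T^*/T_{\rm cut}=\Omega(\sqrt{\log m})$ under (A2) for large $q$.

### D. A width condition is necessary

**Proposition 9.** Let the network be a unit-capacity hypercube with one data node per agent. Every real $D$ has $T_{\rm cut}(D,q)\le2q\log m$. For almost every $D$, every differentiable protocol needs at least $(\sqrt m-q)/\log m$ rounds.

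*Proof.* Any permutation can be routed offline on the hypercube in $2\log m$ rounds [22]. Applying Proposition 1 to permutation matrices gives $F_{2q\log m}(A,B)\ge q\min(|A|,|B|)$, which proves the first claim.

Differentiating a $T$-round protocol at $X=0$ gives a linear protocol for $D$ with the same number of rounds. Each agent maps at most $q+T\log m$ incoming values to at most that many outgoing values. Hence $D$ lies in the image of a fixed polynomial map of at most $m(q+T\log m)^2$ coefficients. If this number is below $m^2$, the image has measure zero. ∎

Thus the gap is polynomial for $q\le m^{1/2-\Omega(1)}$, whereas it is polylogarithmic for $q\ge m$ on this network.

## VI. Conclusions and Future Work

The time needed for a wide graph convolution is determined, up to polylogarithmic factors, by comparing block ranks of the data graph with flows over time in the communication graph. The same construction handles inference, backpropagation, averaging and compression.

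Several questions remain open. On hypercubes, the width threshold lies between roughly $\sqrt m$ and $m$. Theorem 6 concerns one gradient on arbitrary data and leaves a factor $K$. It does not exclude savings across many iterations on a fixed dataset. Theorem 7 assumes independent Gaussian features, and its part (a) does not give an efficient way to find $Z$. We have not optimized the logarithmic exponents.

## Appendix A: Lemmas on Forests and Weights

We use three published results.

- **Padded partitions** [19]. There is a constant $C_0\ge1$ such that, for any metric on $m$ points and any $\Delta,r>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ that splits each closed ball of radius $r$ with probability at most $C_0r\log m/\Delta$.
- **Scheduling** [23], [24]. Suppose that packets have prescribed simple paths of at most $\Delta$ links, with at most $Cc_e$ paths using link $e$. They can be delivered in $O(C+\Delta)$ rounds, by a schedule found in randomized polynomial time. For general capacities, split $e$ into $c_e$ unit links.
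- **Kashin subspaces** [25], [26]. There is a constant $c_1\in(0,1]$ such that, with probability at least $3/4$, a uniformly random subspace of $\mathbb R^N$ of a given dimension at most $2N/3$ satisfies $\|x\|_1\ge c_1\sqrt N\|x\|_2$ for all its vectors $x$.

### Proof of Lemma 3

Set $\epsilon=c_1^2/8$ and $C_1=2/c_1$, and let $I_k=\{s:k\notin U_s\}$.

Over a field with more than $N$ elements, choose distinct nonzero $t_1,\dots,t_N$ and put

$$f_k(t)=\prod_{s\in I_k}(1-t/t_s).$$

The product $f_kf_z$ has degree less than $N$ and value 1 at 0. Lagrange interpolation gives coefficients $\beta_s$, independent of $k$ and $z$, such that $\sum_s\beta_sf_k(t_s)f_z(t_s)=1$. Take $u_k(s)=\beta_sf_k(t_s)$ and $v_k(s)=f_k(t_s)$. This is the multiplication rule of [17].

For the norm bound over $\mathbb R$, write $N=2a+1$ and take a uniformly random orthonormal basis $e_{-a},\dots,e_a$. Let

$$E^+=\operatorname{span}(e_0,\dots,e_a),\qquad E^-=\operatorname{span}(e_{-a},\dots,e_0).$$

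With probability at least $1/2$, both are Kashin subspaces. For $x$ in either one, let $x'$ be its restriction to the coordinates outside $I_k$. Then

$$\sqrt N\|x'\|_2\ \ge\ \|x\|_1-\sqrt{|I_k|}\,\|x\|_2\ \ge\ \tfrac{c_1}{2}\sqrt N\|x\|_2 .$$

Taking adjoints, every unit vector of $E^\pm$ is the orthogonal projection onto $E^\pm$ of a vector that vanishes on $I_k$ and has norm at most $C_1$.

Choose such a vector $u_k$ with projection $e_0$ on $E^+$, and such a vector $v_k$ with projection $e_0$ on $E^-$. Then

$$u_k\in e_0+\operatorname{span}(e_{-a},\dots,e_{-1}),\qquad v_z\in e_0+\operatorname{span}(e_1,\dots,e_a).$$

Hence $u_k^\top v_z=1$ for all $k,z$. ∎

### Proof of Lemma 4

The construction uses metrics that mix hops with lengths, as in [15], and multiplicative weights, as in [14].

**Step 1: one forest.** Fix a probability vector $p$ on the links. We construct a random forest that omits each agent with probability at most $\epsilon$ and always satisfies

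$$\sum_e\Big(p_e+\frac1M\Big)\frac{\operatorname{ld}(e)}{c_e}\le8L\Delta. \tag{6}$$

Let $\ell_e=\zeta(p_e+1/M)/c_e$, with $\zeta$ chosen so that $\max_e\ell_e=T/(2m)$. Then $\sum_ec_e\ell_e=2\zeta$. Also $\max\ell_e/\min\ell_e\le(M+1)\kappa$, so $2^L\ell_e\ge2T$ for all $e$.

Let $d_h$ be the shortest-path metric for the link lengths $1+\lfloor2^h\ell_e\rfloor$. These metrics are nondecreasing in $h$, and distinct agents have $d_L>2T$.

For each $h<L$, sample a padded partition of $(\mathcal V,d_h)$ with diameter bound $\Delta$. At level $L$, use singletons. There is one exception: if $T\ge2m$, use the partition $\{\mathcal V\}$ at level 0. Its diameter is then at most $m(1+T/(2m))\le T\le\Delta$.

Let $U$ consist of the agents whose $d_h$-ball of radius $2T$ is unsplit at every level $h$. A union bound gives

$$\Pr[k\notin U]\le 2C_0TL\log m/\Delta\le\epsilon .$$

The cells at level $h$ are the classes of the common refinement of the partitions at levels $0,\dots,h$, restricted to $U$. Agents in different cells were separated at some level $h'\le h$, so their distance satisfies $d_h\ge d_{h'}>2T$. Hence the potentials

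$$\tau_S(k)=\min\{d_h(S,k),\,T+1\}$$

satisfy (F1).

Across a link $e$, such a potential changes by at most $1+\lfloor2^h\ell_e\rfloor$. It changes only if an endpoint lies in $\{\tau_S\le T\}$, which happens for at most two cells per level. Therefore

$$\sum_{S\text{ at level }h}\operatorname{cap}(\tau_S)\le2\sum_ec_e\lfloor2^h\ell_e\rfloor\le2^{h+2}\zeta. \tag{7}$$

If $T<2m$, then every $\ell_e<1$, and (7) gives (F2). If $T\ge2m$, level 0 has at most one cell, and we replace its potential by zero.

Choose hosts arbitrarily. For a cell $S$ at level $h\ge1$, let $\pi_S$ be a $d_{h-1}$-shortest path between the two hosts. Both lie in the parent cell, so this path has $d_{h-1}$-length at most $\Delta$. It thus has at most $\Delta$ links and $\ell$-length at most $2^{1-h}\Delta$. Together with (7),

$$\sum_e\ell_e\operatorname{ld}(e)\le\sum_{h=1}^L2^{h+2}\zeta\cdot2^{1-h}\Delta=8L\Delta\zeta,$$

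which is (6).

**Step 2: one cover.** Sample $N$ such forests independently. By the Chernoff bound, a given agent is omitted more than $2\epsilon N$ times with probability at most $e^{-\epsilon N/3}\le1/(2m)$. We obtain a cover with probability at least $1/2$, and repeat otherwise.

Put $\Lambda=8NL\Delta$, and define $g(e)=\operatorname{ld}(e)/(\Lambda Mc_e)$ for this cover. By (6),

$$0\le g(e)\le1,\qquad\sum_ep_eg(e)\le1/M .$$

**Step 3: balancing.** Construct $R=\lceil M\log(2M)\rceil$ covers in turn. For the $r$-th, take $p_e$ proportional to $2^{g_1(e)+\dots+g_{r-1}(e)}$. Since $2^g\le1+g$ on $[0,1]$, each step multiplies the sum of these weights by at most $1+1/M$. Hence

$$\sum_{r=1}^Rg_r(e)\le\log M+R\log(1+1/M)\le3R/M .$$

The average load of these covers on link $e$ is thus at most $3\Lambda c_e$.

By Carathéodory's theorem, whose proof is constructive, the average load vector is a convex combination of the loads of at most $M+1$ of the covers. Call its coefficients $\mu_r$, and take $\lfloor(q+M)\mu_r\rfloor$ copies of cover $r$. The number of copies exceeds $q-1$, and their total load on $e$ is at most $3\Lambda(q+M)c_e$. Keep any $q$ of them. ∎

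## Appendix B: Proof of Theorem 5

**Point (a).** The lower bound is Proposition 1. If $T_{\rm cut}=0$, then $D$ is block diagonal and no communication is needed. Otherwise, run Algorithm 1 with any $T\ge T_{\rm cut}$.

For each cell $S$, the potential $\tau_S$ separates $(S,S^c)$. The potential $T+1-\tau_S$ separates $(S^c,S)$ and has the same capacity. By (2),

$$\operatorname{rank}D_{S^c,S}\le\frac{\operatorname{cap}(\tau_S)}q,\qquad \operatorname{rank}D_{S,S^c}\le\frac{\operatorname{cap}(\tau_S)}q. \tag{8}$$

By (F2), these ranks vanish at level 0, so Lemma 2 applies. By (4), agent $k$ outputs

$$\sum_s u_k(s)\sum_zD_{k,z}\,v_z(s)\,x_z=\sum_zD_{k,z}x_z ,$$

as required.

Run all sweeps together in $2L$ phases, one for each positive level and each direction. By (8) and Lemma 4, a phase sends at most $24NL\Delta(1+M/q)c_e$ symbols over link $e$. All paths have at most $\Delta$ links. The scheduling theorem therefore bounds the total number of rounds by

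$$O\big(NL^2\Delta(1+M/q)\big)=O(\lambda^5)(1+M/q)\,T .$$

**Point (b).** The argument above used only (8), which can be tested by rank computations. Construct the covers for $T=1,2,4,\dots$, and stop as soon as (8) holds for all their cells. This happens for some $T\le2T_{\rm cut}$, and $T_{\rm cut}\le qn+m$ by (5). The polynomial weights of Lemma 3, the bases of Lemma 2 and the schedule are all computable in expected polynomial time. ∎

## Appendix C: Proof of Theorem 6

**Point (a).** The symmetry of $F_T$ gives $T_{\rm cut}(D^\top,q)=T_{\rm cut}(D,q)$. Apply Theorem 5 to the $2K-1$ products with $D$ or $D^\top$ and to the $2K$ products with $J$.

**Point (b).** Consider a $T$-round protocol. We prove that $2T\ge T_{\rm cut}(D,q)$ and $T\ge T_{\rm cut}(J,q^2)$.

**Step 1: a second-order cut bound.** We adapt Abelson's argument [27] to moving cuts. Suppose that some agent computes a scalar function $f$ of all the inputs. We claim that the matrix of mixed second derivatives of $f$, between the inputs of disjoint sets $A$ and $B$, has rank at most $F_{2T}(A,B)$ at every point.

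Let $\tau$ have horizon $2T$ and separate $(A,B)$. Define two potentials with horizon $T$:

$$\tau'=\min\{\tau,\,T+1\},\qquad\tau''=\min\{2T+1-\tau,\,T+1\}.$$

Their regions are disjoint. Among the integers strictly between the values of $\tau$ on a link, $\operatorname{cap}(\tau')$ counts those at most $T$, and $\operatorname{cap}(\tau'')$ counts the rest. Thus $\operatorname{cap}(\tau')+\operatorname{cap}(\tau'')=\operatorname{cap}(\tau)$.

Fix an input point. Let $\xi'$ be a direction in the inputs of $A$ along which the record of $\tau'$ has zero derivative. Define $\xi''$ in the same way for $B$ and $\tau''$. Every state lies outside one of the two regions. By Proposition 1(a), it therefore has zero derivative along $\xi'$ or along $\xi''$.

For any $C^2$ function $\psi$ of a state $y$, the chain rule now gives

$$\partial_{\xi'}\partial_{\xi''}\psi(y)=\nabla\psi\cdot\partial_{\xi'}\partial_{\xi''}y+\nabla^2\psi[\partial_{\xi'}y,\partial_{\xi''}y]=\nabla\psi\cdot\partial_{\xi'}\partial_{\xi''}y .$$

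The inputs have zero mixed derivative. By induction on time, so do all symbols and $f$. The mixed Hessian thus vanishes on a product of subspaces of codimensions at most $\operatorname{cap}(\tau')$ and $\operatorname{cap}(\tau'')$. Its rank is at most their sum, which proves the claim.

**Step 2: the data graph.** From the gradient, an agent can compute

$$f=\sum_{a=0}^1\langle\nabla_{W_{K,a}}\mathcal L,\,W_{K,a}\rangle=\langle H^K-Y,\,H^K\rangle .$$

The mixed derivative of $f$ in $Y_B$ and $X_A$ is $-\partial H^K_B/\partial X_A$. At $X=0$, this matrix is polynomial in $w$, by (B1).

Let $w_0$ have $(W_{l,0},W_{l,1})=(I,0)$ for $l<K$ and $(0,I)$ for $l=K$. At $w_0$, the matrix is a nonzero multiple of $I_q\otimes D_{B,A}$. A nonzero polynomial minor vanishes only on a null set. Hence, for almost every $w$, the rank is at least $q\operatorname{rank}D_{B,A}$ for all disjoint $A,B$. Step 1 gives $2T\ge T_{\rm cut}(D,q)$.

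**Step 3: averaging.** The Jacobian of $X\mapsto H^{K-1}$ at $X=0$ is invertible at $w_0$, and hence for almost every $w$. The image of this map then contains a neighborhood of 0. By (B2), we can fix $X$ so that every agent's block $H_k^{K-1}$ has rank $q$.

The gradient $\nabla_{W_{K,0}}\mathcal L=(H^{K-1})^\top(H^K-Y)$ is now an affine function of $Y_k$ of rank $q^2$. Every agent $z$ outputs it. The argument of Proposition 1(b) gives $F_T(\{k\},\{z\})\ge q^2$ for all $k\ne z$. Since nonempty blocks of $J$ have rank one, monotonicity of $F_T$ gives $T\ge T_{\rm cut}(J,q^2)$.

**Single-weight layers.** Take $w_0$ with all $W_l=I$. The matrix in Step 2 becomes a nonzero multiple of $I_q\otimes((D+\sigma I)^K)_{B,A}$. As $\sigma\to\infty$,

$$\sigma^{1-K}\big((D+\sigma I)^K\big)_{B,A}\to K\,D_{B,A}.$$

The required minors are therefore nonzero polynomials in $\sigma$. Exclude their roots and those of $\det(D+\sigma I)$, and use $(D+\sigma I)H^{K-1}$ in place of $H^{K-1}$ in Step 3. The upper bound is unchanged. ∎

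## Appendix D: Proof of Theorem 7

Let $\operatorname{tail}_r(Z)$ be the sum of the squared singular values of $Z$ after the $r$ largest. For a given forest, put

$$\operatorname{Tail}(Z)=\sum_S\big[\operatorname{tail}_{r_S}(Z_{S,S^c})+\operatorname{tail}_{r_S}(Z_{S^c,S})\big].$$

**Step 1: truncation.** This step is a standard hierarchical SVD argument; compare [28]. Once a block $(S,S^c)$ or $(S^c,S)$ has been projected, every later operation multiplies it on the left or right by a block-diagonal matrix. Both blocks of $\tilde Z$ therefore have rank at most $r_S$. Since $r_S=0$ at level 0, Lemma 2 applies.

Each of the $2(L+1)$ operations is an orthogonal projection $\mathcal P$ for the Frobenius inner product. For any $Z'$,

$$\|Z-\mathcal PZ'\|_F^2=\|Z-\mathcal PZ\|_F^2+\|\mathcal P(Z-Z')\|_F^2 .$$

Induction gives

$$\|Z_{U,U}-\tilde Z\|_F^2\le\operatorname{Tail}(Z),\qquad\|\tilde Z\|_F\le\|Z\|_F. \tag{9}$$

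**Step 2: the linear part of the given protocol.** For random matrices with $q$ columns, write $\langle P,Q\rangle=q^{-1}\mathbb E[PQ^\top]$ and $\|P\|^2=\operatorname{tr}\langle P,P\rangle$. Their rows are thus vectors in a Hilbert space. Let $\hat Y$ be the output of the given protocol, and set

$$G=\langle\hat Y,X\rangle,\qquad\Xi=\hat Y-GX,\qquad\nu=\|\Xi\|^2 .$$

Since $\langle X,X\rangle=I$, we have $\langle\Xi,X\rangle=0$. Hence

$$\|D-G\|_F^2+\nu\le\delta. \tag{10}$$

In Steps 3 and 4 we prove that every forest satisfies

$$\operatorname{Tail}(G)\le8(L+1)\theta\nu. \tag{11}$$

**Step 3: one cut.** Let $\tau$ separate $(A,B)$. Let $\mathcal H$ be the $\sigma$-field generated by its record, the seed and $X_{\mathcal V\setminus A}$. By Proposition 1(a), $\hat Y_B$ is $\mathcal H$-measurable. Put

$$\bar X=\mathbb E[X_A\mid\mathcal H],\qquad\Sigma=\langle\bar X,\bar X\rangle=\langle X_A,\bar X\rangle .$$

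If a standard Gaussian vector has conditional mean $a$ on an event of probability $p$, Jensen's inequality gives $e^{\|a\|^2}\le e^{\|a\|^2/2}/p$. Thus $\|a\|^2\le2\ln(1/p)$. Fix the seed and $X_{\mathcal V\setminus A}$, and average this bound over the at most $2^{\operatorname{cap}(\tau)}$ values of the record. This yields

$$\operatorname{tr}\Sigma\le2\operatorname{cap}(\tau)/q .$$

So at most $r=\lfloor2\operatorname{cap}(\tau)/(\theta q)\rfloor$ eigenvalues of $\Sigma$ exceed $\theta$.

By measurability, $G_{B,A}=\langle\hat Y_B,\bar X\rangle$ and $\langle X_{\mathcal V\setminus A},\bar X\rangle=0$. Substituting $\hat Y=GX+\Xi$ gives

$$G_{B,A}(I-\Sigma)=\langle\Xi_B,\bar X\rangle .$$

Take an orthonormal eigenbasis of $\Sigma$. An eigenvector $a$ with eigenvalue $\mu$ satisfies $(1-\mu)G_{B,A}a=\langle\Xi_B,a^\top\bar X\rangle$. The vectors $a^\top\bar X$ are mutually orthogonal, with squared norms $\mu$.

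Let $\Pi$ project rows onto the span of the rows of $\bar X$. Summing over the eigenvalues $\mu\le\theta$ and using Bessel's inequality, we get

$$\operatorname{tail}_r(G_{B,A})\le\frac{\theta}{(1-\theta)^2}\|\Pi\Xi_B\|^2\le4\theta\|\Pi\Xi_B\|^2. \tag{12}$$

**Step 4: summing over a level.** For the blocks $G_{S,S^c}$, apply (12) with $T+1-\tau_S$. The row sets $S$ are disjoint, so these tails sum to at most $4\theta\nu$.

For the blocks $G_{S^c,S}$, apply (12) with $\tau_S$, obtaining $\mathcal H_S$, $\bar X_S$ and $\Pi_S$. The row sets now overlap. We show instead that the projections $\Pi_S$ have orthogonal ranges.

Fix the seed and $X_{\mathcal V\setminus U}$, and let $R_S$ be the record of $\tau_S$. The regions of a level are disjoint by (F1). Apply the induction of Proposition 1(a) to the union of the regions of all cells other than $S$. It shows that

$$R_S=\psi_S\big(X_S,(R_{S'})_{S'\ne S}\big),$$

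where each symbol depends only on symbols of earlier rounds. By induction on rounds, the event that all records take prescribed values $(\varrho_S)_S$ equals

$$\bigcap_S\big\{\psi_S\big(X_S,(\varrho_{S'})_{S'\ne S}\big)=\varrho_S\big\}.$$

This is a product event, as in the usual rectangle property of communication protocols. Hence the $X_S$ are conditionally independent given the $\sigma$-field $\mathcal K$ generated by the seed, $X_{\mathcal V\setminus U}$ and all records of the level.

Each $R_{S'}$ with $S'\ne S$ is sent from outside the region of $\tau_S$, so it is $\mathcal H_S$-measurable. Therefore $\mathcal H_S$ is generated by $\mathcal K$ and $X_{S^c}$. Conditional independence gives $\bar X_S=\mathbb E[X_S\mid\mathcal K]$, and also

$$\langle\bar X_S,\bar X_{S'}\rangle=\langle X_S,X_{S'}\rangle=0\qquad(S\ne S').$$

Thus $\sum_S\|\Pi_S\Xi\|^2\le\nu$, and these tails also sum to at most $4\theta\nu$. Summing over the levels proves (11).

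**Step 5: combining forests.** Before rounding, the truncated protocol applies some matrix $\hat Z$ to a given column. By (4), the $(k,z)$ block of $Z-\hat Z$ is

$$\sum_{s:\,k,z\in U_s}u_k(s)v_z(s)\,\big(Z_{k,z}-(\tilde Z_s)_{k,z}\big).$$

Cauchy–Schwarz, the norm bound of Lemma 3 and (9) give

$$\|Z-\hat Z\|_F^2\le C_1^4\sum_{s=1}^N\operatorname{Tail}_s(Z). \tag{13}$$

For (a), take $Z=G$ and $\theta=\eta/(16C_1^4N(L+1))$. By (11) and (13), $\|G-\hat Z\|_F^2\le\eta\nu/2$. By (10) and Cauchy–Schwarz,

$$\|D-\hat Z\|_F^2\le\Big(\|D-G\|_F+\sqrt{\eta\nu/2}\Big)^2\le(1+\eta/2)\,\delta .$$

For (b), take $Z=D$ and $\theta=1/2$. Each entry occurs in at most two blocks per level, so

$$\operatorname{Tail}(D)\le2\operatorname{Tail}(G)+4(L+1)\|D-G\|_F^2\le8(L+1)\delta .$$

Then (13) gives $\|D-\hat Z\|_F^2=O(NL\delta)=O(\lambda^2\delta)$. In both cases, $\|D-\hat Z\|_F^2$ is the mean squared error on that column.

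**Step 6: rounding and time.** In both cases $\|\tilde Z_s\|_F\le2$, so $\|\hat Z\|_F=O(N)$. Clipping the input entries to $[-\beta,\beta]$ adds a root-mean-square error of $O(N/\beta)$ per column. All exact messages then have norm $O(\beta\sqrt n)$.

Use orthonormal bases in Lemma 2, and round each transmitted coordinate to a multiple of $1/\beta$. A forest transmits at most $2Ln$ coordinates. By (3), each rounding error reaches any later message along at most one route, and only through restrictions, which do not increase its norm. Every message is therefore perturbed by at most $2Ln/\beta$, and the output column by $O(NLn^{3/2}/\beta)$.

Choose $\beta$ polynomial in $2n\lambda/(\eta\delta)$ so that the total added root-mean-square error is at most $\eta\sqrt\delta/8$. Each coordinate then takes $O(b)$ bits. Since $(\sqrt{1+\eta/2}+\eta/8)^2\le1+\eta$, the distortion bounds follow.

Each cell exchanges $O(b\operatorname{cap}(\tau_S)/(\theta q))$ bits with its parent. The schedule of Appendix B therefore takes $O(b\lambda^5/\theta)\,T$ rounds, which gives both time bounds. ∎
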